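# Uniformly Superhuman Autonomy Is Learnable Exactly for Bottleneck Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Superhuman imitation seeks a cost function whose optimal behavior matches or beats human demonstrations in each of $K$ cost features, on tasks not seen in training. We determine which cost functions make this goal learnable. For $K\ge3$, a class of monotone, coercive costs that is closed under changes of units is learnable if and only if all of its members are **bottleneck costs**, $\max_k\phi_k(f_k)$. For every other class, including linear costs, there are tasks of horizon $H$ on which beating chance requires $\Omega(H)$ demonstrations. It can also require $\Omega(2^H)$ calls to an exact planner, however many demonstrations are given. In contrast, one efficient algorithm learns the entire bottleneck class, with unknown $\phi_k$, at the optimal rate and with no dependence on the size of the tasks. When only weights are learned and no margin is assumed, the maximum is the only learnable monotone norm, even on convex tasks. If some weights are uniformly superhuman, its failure rate from $N$ demonstrations is at most $(K-1)/(N+1)$.

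## 1. Introduction

Classical apprenticeship learning guarantees performance comparable to the average demonstration (Abbeel & Ng, 2004; Syed & Schapire, 2008). Ziebart et al. (2022) proposed a stronger goal: **uniformly superhuman behavior**, which Pareto dominates each demonstration from the human population. Such behavior is at least as good under each demonstrator's own cost function, even when those functions differ. Their method fits a linear cost to the training demonstrations and plans with it on new tasks.

This leaves a basic question open. Suppose that some cost function in a class produces uniformly superhuman behavior. Can comparable behavior be learned from demonstrations? The best bound we know for general tasks (Kitaoka, 2026) covers linear costs. It grows with the number of available behaviors and presupposes the solution of a nonconvex fitting problem.

We answer the question for all monotone, coercive costs at once (Theorem 5). If a cost permits any trade-off between features, its rescalings can encode an arbitrary binary hypothesis class. No learner can then succeed with resources independent of the task size. The remaining costs are the **bottleneck costs**. They describe an agent that relaxes its aspirations along a fixed schedule until they can be met.

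The bottleneck class is infinite-dimensional, but a greedy procedure that we call **aspiration peeling** learns all of it. The procedure applies to discrete, continuous and stochastic decision processes, and it tolerates demonstrations that cannot be dominated. Its support vector bound is minimax optimal up to a constant. The characterization extends to convex tasks, where we also obtain a margin-free learner based on linear programming.

## 2. Problem Formulation & Related Work

### 2.1. Superhuman Imitation Task

A task offers a set of behaviors, such as trajectories of a deterministic decision process or policies of a stochastic one. Each behavior has a vector of (expected) cost features in $\mathbb F=(0,\infty)^K$. These vectors form a nonempty compact set $A$. We represent the task by the set of feature budgets that some behavior meets,
$$C=A+\mathbb R^K_{\ge0},$$
and say that $A$ **generates** $C$. The task has **size** $M$ if $|A|\le M$. Every task of size $2^H$ can be realized as a deterministic process with two actions and horizon $H$. The task is **convex** if $C$ is convex, as it is for a tabular Markov decision process (MDP) with randomized policies.

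We write $\preceq$, $\wedge$, $\vee$ and $\odot$ for the coordinatewise order, minimum, maximum and product. Logarithms, exponentials and reciprocals of vectors are also coordinatewise. The indicator vector of a set $T$ is $\mathbf 1_T$.

A **demonstration** is a pair $(C,y)$, where $y\in C$ is the human's feature vector. A learner receives $N$ independent demonstrations from a distribution $P$. It is then given the task of a fresh demonstration $(C,y)$ and outputs $\hat f\in C$. Its **failure rate** is
$$\mathrm{err}_N=\Pr(\hat f\not\preceq y),$$
so $1-\mathrm{err}_N$ is its expected superhuman percentile. Learners may randomize and need not use a cost function. We assume measurability throughout; all our hard distributions have finite support.

### 2.2. Cost Classes & Learnability

**Definition 1** (Costs)**.** *A **cost** is a nondecreasing function $c:\mathbb F\to\mathbb R$ whose sublevel sets are bounded and closed in $\mathbb F$. It **dominates** $(C,y)$ with margin $\eta\ge0$ if $e^\eta f\preceq y$ for every minimizer $f$ of $c$ on $C$. A class $\mathcal C$ of costs is **unit-free** if it contains $f\mapsto c(w\odot f)$ whenever $c\in\mathcal C$ and $w\in\mathbb F$.*

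Positive linear costs, weighted $\ell_p$ norms, and sums of increasing unbounded continuous functions of the features all form unit-free classes. We write $\mathrm{opt}_\eta(\mathcal C)$ for the infimum, over $c\in\mathcal C$, of the probability that $c$ fails to dominate with margin $\eta$.

For strictly increasing costs, minimizing over $C$ is the same as minimizing over $A$. For other costs, it gives no credit for accidental slack in features that the cost ignores at its optimum. If such slack were credited, no nonempty unit-free class would be learnable for $K\ge3$ (Remark 16).

**Definition 2** (Learnability)**.** *$P$ is **$(\eta,R)$-realizable** by $\mathcal C$ if $y\in[1,R]^K$ almost surely and some $c\in\mathcal C$ dominates almost surely with margin $\eta$. The class is **learnable** if, for all $\eta>0$, $R>1$ and $\epsilon>0$, some learner and some $N$ give $\mathrm{err}_N\le\epsilon$ for every such $P$. It is **learnable without margin** if this holds for $\eta=0$.*

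We measure computation in the **planner model**. Here the learner sees the vectors $y$, but only a name for each task. In one planner call it specifies a task and a cost, and receives the features of an optimal behavior, with ties broken arbitrarily. We count the calls made during training and one test. An output outside $C$ counts as a failure.

### 2.3. Linear Costs & Subdominance

Ziebart et al. (2022) minimize subdominance, a hinge surrogate for the failure to dominate. They state generalization bounds in terms of support vectors and sample moments, which we revisit in §3.4. Memarrast et al. (2023) and Shah et al. (2025) apply the same loss directly to policies. For tasks with at most $M$ candidate vertices, Kitaoka (2026, Theorem 6.3) shows that consistent linear weights fail with probability $O(K\log(NM)/N)$ at fixed confidence.

When demonstrations are exactly optimal, linear costs are learnable at rate $K/N$, up to logarithms, regardless of $M$ (Daniely & Shalev-Shwartz, 2014; Balcan et al., 2014; Fatemi et al., 2026). The obstruction we identify therefore comes from dominating imperfect demonstrations.

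### 2.4. Aspiration Levels & Chebyshev Methods

Bottleneck costs are classical. They include Chebyshev scalarization (Bowman, 1976), correspond to proportional and monotone-path bargaining solutions (Kalai, 1977; Thomson & Myerson, 1980), and formalize satisficing (Simon, 1956). Chan & Lee (2018) use proportional improvement of an observed decision in inverse multi-objective optimization. To our knowledge, these costs have not been characterized by learnability before.

Our upper bounds adapt several known ideas:

- Peeling resembles the greedy algorithms for decision lists (Rivest, 1987) and AND/OR precedence constraints (Möhring et al., 2004).
- Discarding disjoint conflicts is the standard approximation for hitting sets.
- Generalization follows from leave-one-out stability (Vapnik & Chapelle, 2000; Bousquet et al., 2020).
- The exchange argument behind Theorem 11 is a form of the tropical Helly theorem and of positional determinacy (Gaubert & Meunier, 2010; Akian et al., 2012).

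## 3. Bottleneck Costs

We state the characterization (§3.1), describe the learner (§3.2), bound its failure rate (§3.3), and rule out all other costs (§3.4). Proofs are in Appendix A.

### 3.1. Definition & Characterization

**Definition 3** (Bottleneck cost)**.** *A cost is a **bottleneck cost** if $c(f)=\max_k\phi_k(f_k)$ for nondecreasing functions $\phi_k:(0,\infty)\to[-\infty,\infty)$. We denote the class of all such costs by $\mathcal B$.*

**Lemma 4.** *A cost $c$ is a bottleneck cost if and only if each of its nonempty sublevel sets has a greatest element. In that case, its minimizers on any task $C$ have a greatest element $z(c,C)\in C$. As $C$ varies, these **aspirations** are totally ordered by $\preceq$.*

Conversely, any finite **ladder** $z^1\preceq\dots\preceq z^T$ in $\mathbb F$ defines a bottleneck cost. Continue the ladder by repeated doubling and set
$$c(f)=\min\{t:f\preceq z^t\}.\tag{1}$$
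The aspiration of this cost on $C$ is the first rung that belongs to $C$.

**Theorem 5** (Characterization)**.** *Let $K\ge3$ and let $\mathcal C$ be a unit-free class of costs. The following are equivalent.*

1. *$\mathcal C$ is learnable.*
2. *For all $\eta,\epsilon>0$ and $R>1$, failure rate $\epsilon$ is achievable on $(\eta,R)$-realizable distributions over tasks of size $M$ with $M^{o(1)}$ planner calls. The number of demonstrations may depend arbitrarily on $M$.*
3. *Every cost in $\mathcal C$ is a bottleneck cost.*

Thus there is a largest learnable unit-free class, and the statistical and computational boundaries coincide.

### 3.2. Aspiration Peeling

Fix $\eta>0$ and suppose that $y\in[1,R]^K$. Round each coordinate of $y_i$ down to an integer power of $e^\eta$, obtaining $\bar y_i$. Each rounded coordinate takes at most
$$L=1+\lfloor\eta^{-1}\log R\rfloor$$
values.

**Algorithm 1** Aspiration peeling

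> Set $U\leftarrow\{1,\dots,N\}$. For $t=1,2,\dots$, while $U\ne\emptyset$:
>
> **(Step 1)** Set $z^t\leftarrow\bigwedge_{i\in U}\bar y_i$.
>
> **(Step 2)** Remove from $U$ every $i$ with $z^t\in C_i$.
>
> **(Step 3)** While $U\neq\emptyset$ and $\bigwedge_{i\in U}\bar y_i=z^t$: for each $k$, let $i_k$ be the first index in $U$ with $\bar y_{i_k,k}=z^t_k$; then discard the group $\{i_1,\dots,i_K\}$ from $U$.
>
> Return the cost (1) of the ladder $z^1,z^2,\dots$

**Step 1: Aspire.** The next rung is the least demanding grid vector that would dominate all remaining demonstrations.

**Step 2: Peel.** Tasks that can meet this aspiration are finished. Each test takes one planner call, with cost $\max_k f_k/z^t_k$.

**Step 3: Resolve conflicts.** If no coordinate can be relaxed, then at most $K$ demonstrations are responsible. No bottleneck cost dominates all of them with margin $\eta$, so we discard the group.

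There are at most $KL$ rounds, so training uses at most $NKL$ planner calls. On a new task, the learner outputs any minimizer of the returned cost. Running the algorithm without rounding shows that all obstructions are small.

**Lemma 6.** *A finite set of demonstrations is dominated by one bottleneck cost, with margin zero, if and only if each subset of at most $K$ of them is.*

### 3.3. Generalization Bounds

The **support vectors** of a run are of two kinds. Every discarded demonstration is one. In addition, for each feature $k$ and each value taken by $z^t_k$, consider the last round with that value. The first demonstration attaining it in Step 1 of that round is a support vector.

**Theorem 7.** *For every $P$ with $y\in[1,R]^K$, aspiration peeling satisfies*
$$\mathrm{err}_N\le\frac{\mathbb E\,|\mathrm{SV}_{N+1}|}{N+1}\le K\,\mathrm{opt}_\eta(\mathcal B)+\frac{KL}{N+1},$$
*where $\mathrm{SV}_{N+1}$ is the set of support vectors of a run on $N+1$ demonstrations.*

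The bound makes no assumption on the horizon, state space, dynamics or convexity of the tasks. On a single task, $\mathrm{opt}_\eta(\mathcal B)$ is the optimum over all behaviors.

Across tasks, the proof allows comparison with any policy whose feature vectors are totally ordered. Any one reference policy can be brought into this form: in each task, divide the features by those of the reference policy. This leaves Pareto dominance unchanged, and $R$ then measures the spread of the demonstrations relative to that policy.

The next theorem shows that the rate is optimal and that the factor $K$ is a computational cost.

**Theorem 8.** *Let $K\ge2$.*

*(a) If $R\ge e^{2\eta}$, every learner has $\mathrm{err}_N\ge\frac1{2e}\min\{1,\frac{KL}{12(N+1)}\}$ on some distribution that is $(\eta,R)$-realizable by $\mathcal B$.*

*(b) Let $\eta=1/2$, $R=4$, and let $1\le s<K/2$ be an integer. A learner making fewer than $2^{s-1}$ planner calls, all with bottleneck costs, has $\mathrm{err}_N\ge1/4$ on some distribution with $\mathrm{opt}_\eta(\mathcal B)\le s/K$.*

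*(c) With unrestricted computation, one can achieve $\mathrm{err}_N\le\mathrm{opt}_\eta(\mathcal B)+\sqrt{KL\log K/(2N)}$.*

By (b), polynomially many calls to a bottleneck planner cannot improve the factor $K$ by more than a logarithmic factor.

### 3.4. Hardness of All Other Costs

**Theorem 9.** *Let $K\ge3$, and let the unit-free class $\mathcal C$ contain a cost outside $\mathcal B$. There are $\eta>0$ and $R>1$, depending only on that cost, for which the following hold for all $M\ge2$ and $N\geq1$.*

*(a) Every learner has, on some $(\eta,R)$-realizable distribution over tasks of size $M$,*
$$\mathrm{err}_N\ge\frac12-\frac{N}{2\lfloor\log_2M\rfloor}.$$

*(b) Every learner making at most $Q$ planner calls, with arbitrary costs, has on some such distribution*
$$\mathrm{err}_N\ge\frac12-\frac{2Q+1}{M}.$$

*In both cases the realizing cost has a unique minimizer on every task in the distribution.*

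The construction is geometric. In logarithmic coordinates, a change of units translates a sublevel set. If that set has no greatest element, it has two incomparable exposed points. With three or more features, we can translate it parallel to both exposing hyperplanes. Each translate then has two points that belong to no other translate. A task may offer either point, independently for each translate. What one weight vector does on a task therefore says nothing about what another does.

This construction uses closely spaced weights. For linear costs, exponential hardness persists when approximate weights would suffice.

**Theorem 10.** *Let $K=2n+2$ with $n\ge1$. For positive linear costs, the bound of Theorem 9(b) holds with $\eta=\log2$, $R=8$ and some $M\ge e^{n/8}$. All behaviors have features in $\{1,2,4\}$. Every weight vector within a coordinatewise factor $1.01$ of the realizing one is also uniformly superhuman.*

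Theorem 9(a) also shows that Theorems 6 and 7 of Ziebart et al. (2022) cannot hold for arbitrary distributions over tasks. On our instances, unregularized subdominance minimization can choose consistent weights and steep hinge slopes. This gives zero subdominance and no support vectors. Those theorems would then promise a percentile of at least $1-1/N$, whereas for large $M$ it can be at most $1/2+o(1)$.

## 4. Cost Weights & Convex Tasks

### 4.1. Learning Weights Without a Margin

Let $\mathcal B_\infty=\{f\mapsto\max_kw_kf_k:w\in\mathbb F\}$. This class has as many parameters as the linear class. For it, we need neither a margin nor a bounded feature range.

Call a set of demonstrations **feasible** if some cost in $\mathcal B_\infty$ dominates all of them. The **least-weights learner** proceeds as follows. While the remaining sample is infeasible, it discards the infeasible subset $I$ that minimizes $\sum_{i\in I}2^i$. It then returns the coordinatewise least $w\succeq\mathbf1$ that dominates the rest.

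**Theorem 11.** *The least-weights learner is well defined, and for every $P$,*
$$\mathrm{err}_N\le K\,\mathrm{opt}_0(\mathcal B_\infty)+\frac{K-1}{N+1}.$$
*For finite-horizon tabular MDPs with randomized policies, it runs in polynomial time. Every learner has $\mathrm{err}_N\ge\frac1{2e}\min\{1,\frac{\lfloor K/2\rfloor}{N+1}\}$ on some distribution that is $(0,2)$-realizable by $\mathcal B_\infty$.*

### 4.2. Characterization on Convex Tasks

The hard tasks of §3.4 are discrete, so one might hope that randomized policies restore learnability. The next theorem rules this out for both kinds of learning considered by Ziebart et al. (2022): monotone feature maps and weights.

**Theorem 12.** *Let $K\ge3$, and restrict Definition 2 to convex tasks.*

*(a) Suppose $\mathcal C$ is closed under applying an increasing homeomorphism of $(0,\infty)$ to each feature. Then $\mathcal C$ is learnable if and only if $\mathcal C\subseteq\mathcal B$.*

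*(b) Let $\|\cdot\|$ be a norm that is nondecreasing on $\mathbb F$. The class $\{f\mapsto\|w\odot f\|:w\in\mathbb F\}$ is learnable without margin if and only if $\|\cdot\|$ is a weighted maximum norm on $\mathbb F$.*

## 5. Discussion & Future Work

Linear costs suit feature matching, where only averages matter. When individual demonstrations must be dominated across tasks, they give no guarantee that is independent of task size, and neither does any other cost that permits trade-offs. Bottleneck costs give such guarantees at optimal rates, even when their feature maps are learned.

These results are worst-case statements. They are compatible with the success of linear costs on structured families such as cursor pointing. Bottleneck costs have their own limitation: their aspirations are totally ordered, so their approximation error depends on how features are normalized across tasks. Planning with them is a constrained control problem, which can be hard in combinatorial domains.

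Our characterization leaves out $K=2$, and weight-only classes on convex tasks with a fixed positive margin. For stochastic dynamics, it compares against the observed vector $y$. Inferring a demonstrator's expected features from one noisy trajectory is a separate problem.

## A. Proofs

### A.1. Bottleneck Geometry and Peeling

Write $B_t=\{f\in\mathbb F:c(f)\le t\}$. These sets are closed downward in $\mathbb F$. For a task $C$, the sets $C\cap B_t$ are nested and compact, so $c$ attains its minimum on $C$.

*Proof of Lemma 4.* For a bottleneck cost, $B_t$ is a product of intervals. If it is nonempty, boundedness and closedness give it a greatest element.

Conversely, suppose each nonempty $B_t$ has a greatest element $z_t$. Define $\phi_k(x)=\inf\{c(f):f_k=x\}$. Each $\phi_k$ is nondecreasing, and $\max_k\phi_k(f_k)\le c(f)$. If $t>\max_k\phi_k(f_k)$, then for each $k$ some point of $B_t$ has $k$th coordinate $f_k$. Hence $f\preceq z_t$ and $c(f)\le t$. This proves $c(f)=\max_k\phi_k(f_k)$.

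Now let $t=\min_Cc$. The set $C$ is closed upward and meets $B_t$, so $z_t\in C$. Thus $z(c,C)=z_t$, and the vectors $z_t$ are nondecreasing in $t$. □

We record two facts about Algorithm 1. Both hold with or without rounding.

**(F1)** *The output dominates every demonstration that is not discarded.* If $i$ is removed in Step 2 of round $t$, the first rung in $C_i$ is at most $z^t\preceq\bar y_i\preceq y_i$.

**(F2)** *No bottleneck cost dominates all members of a discarded group $I$ with margin $\eta$.* Suppose $c$ does. Then $z(c,C_i)\preceq e^{-\eta}y_i\preceq\bar y_i$ for all $i\in I$. By Lemma 4, one of these aspirations, say that of $j$, is least. Therefore
$$z(c,C_j)\preceq\bigwedge_{i\in I}\bar y_i=z^t,$$
which gives $z^t\in C_j$. But then $j$ would have been removed in Step 2.

*Proof of Lemma 6.* Necessity is immediate. For sufficiency, run the algorithm with $\bar y_i=y_i$ and $\eta=0$. Each round removes a demonstration, so the run terminates. By (F2) nothing is discarded, and (F1) finishes the proof. □

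*Proof of Theorem 7.* Consider a run on $N+1$ demonstrations, and let $U_t$ be the set $U$ at the start of round $t$. Let $J$ contain all support vectors. We show by induction that a run on $J$, in the same order, starts round $t$ with $U_t\cap J$ and produces the same rung.

For each $k$, some support vector attains the value $z^t_k$ in a round $t'\ge t$. It belongs to $U_{t'}\subseteq U_t$, so Step 1 gives the same $z^t$. Step 2 then treats each member of $J$ identically.

Whenever the original run discards a group in Step 3, all its members lie in $J$. They are still the first indices attaining the respective coordinates, so the run on $J$ discards the same group. When the original run leaves Step 3, either $U$ is empty or some coordinate of its minimum exceeds that of $z^t$. The same then holds for $U\cap J$. This completes the induction.

Deleting a demonstration that is not a support vector thus leaves the output unchanged. By (F1), that output dominates the deleted demonstration. Each of the $N+1$ leave-one-out experiments has failure probability $\mathrm{err}_N$. Summing over them gives the first inequality.

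Now fix $c\in\mathcal B$. The discarded groups are disjoint and have at most $K$ members each. By (F2), each contains a demonstration that $c$ fails to dominate with margin $\eta$. There are at most $KL$ other support vectors. Hence
$$\mathbb E|\mathrm{SV}_{N+1}|\le K(N+1)\Pr(c\text{ fails with margin }\eta)+KL.$$
Take the infimum over $c$. □

### A.2. Optimality

**Lemma 13.** *Let $C_1,\dots,C_d$ be tasks and let $y_j^0,y_j^1\in[1,R]^K$ satisfy $y_j^0\wedge y_j^1\notin C_j$. Suppose that for every $\sigma\in\{0,1\}^d$, some cost in $\mathcal C$ dominates all $(C_j,y_j^{\sigma_j})$ with margin $\eta$. Then every learner has, on some $(\eta,R)$-realizable distribution over these tasks,*
$$\mathrm{err}_N\ge\max\left\{\frac12-\frac N{2d},\ \frac1{2e}\min\Big\{1,\frac d{N+1}\Big\}\right\}.$$

*Proof.* Draw $\sigma$ uniformly and fix $p\le1/d$. Put mass $p$ on each $(C_j,y_j^{\sigma_j})$, and put the remaining mass on $(C_1,y_1^0\vee y_1^1)$. This distribution is realizable.

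If the test index $j$ was not drawn in training, then $\sigma_j$ is independent of the output. No point of $C_j$ dominates both $y_j^0$ and $y_j^1$, so the learner then fails with probability at least $1/2$. Its average failure rate is therefore at least $\frac12dp(1-p)^N$. Take $p=1/d$ for the first bound and $p=1/\max\{d,N+1\}$ for the second. □

*Proof of Theorem 8.* **(a)** Use the coordinates $\eta^{-1}\log f$. Form $\lfloor K/2\rfloor$ disjoint pairs of features, and list each pair $\lfloor\log R/(2\eta)\rfloor$ times. This gives a list $(k_j,l_j)_{j\le d}$ with $d\ge KL/12$. Define
$$x_1=-\mathbf1,\qquad r_j^0=x_j+2\cdot\mathbf1_{\{k_j\}},\qquad r_j^1=x_j+2\cdot\mathbf1_{\{l_j\}},\qquad x_{j+1}=r_j^0\vee r_j^1.$$
Let $r_j^0$ and $r_j^1$ generate $C_j$, and put $y_j^b=r_j^b+\mathbf1$. These demonstrations lie in the required range, and $y_j^0\wedge y_j^1=x_j+\mathbf1\notin C_j$.

For each $\sigma$, the points $r_j^{\sigma_j}$ form a ladder. The rungs before the $j$th are at most $x_j$, so its first rung in $C_j$ is $r_j^{\sigma_j}$. Apply Lemma 13.

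**(b)** Let $C_0$ be generated by the vectors $\mathbf1+\mathbf1_T$ with $|T|\ge K/2$. Choose a uniformly random set $S$ of $s$ features, and obtain $C_S$ by adding the generator $\mathbf1+\mathbf1_S$. All demonstrations use the task $C_S$, with $y=e^{1/2}(2\cdot\mathbf1-\mathbf1_{\{k\}})$ for uniform $k$. The one-rung ladder $\mathbf1+\mathbf1_S$ dominates with margin $1/2$ whenever $k\notin S$, so $\mathrm{opt}_\eta(\mathcal B)\le s/K$.

Let the planner give its answer for $C_0$ unless the new generator is strictly better. Run the learner with the planner for $C_0$; this run is independent of $S$. For a queried cost $c$, put
$$T=\{k:c(\mathbf1+\mathbf1_{\{k\}})<\textstyle\min_{C_0}c\}.$$
The answer for $C_S$ can differ only if $S\subseteq T$. In that case $|T|<K/2$, since bottleneck costs satisfy $c(f\vee f')=\max\{c(f),c(f')\}$. Each answer thus differs with probability at most $2^{-s}$.

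For the output, put $T=\{k:\hat f_k\ge2\}$. If $|T|\ge K/2$, the output fails on at least half of the demonstrations. Otherwise it belongs to $C_S$ only if $S\subseteq T$, which has probability at most $2^{-s}$. With $Q$ calls, the average failure rate is at least $\frac12(1-(Q+1)2^{-s})\ge\frac14$.

**(c)** The grid of rounded vectors has at most $K^{KL}$ maximal chains. Fix $c\in\mathcal B$. For each $(C,y)$ that $c$ dominates with margin $\eta$, take the least grid point above $z(c,C)$. This point belongs to $C$ and is at most $\bar y$.

By Lemma 4 these points form a chain. The ladder cost of any maximal chain containing them dominates all these demonstrations. Empirical risk minimization over the maximal chains has expected excess failure at most $\sqrt{\log(K^{KL})/(2N)}$, by Hoeffding's maximal inequality. □

### A.3. Hardness of All Other Costs

**Definition 14.** *An **$M$-encoding** with margin $\eta$ consists of costs $c_1,\dots,c_M\in\mathcal C$, points $q_m^0,q_m^1\in\mathbb F$, and vectors $y^0,y^1\in[1,R]^K$. For $g\in\{0,1\}^M$, let $C_g$ be generated by $\{q_m^{g_m}:m\le M\}$. We require, for all $g$ and $m$:*

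*(E1) $c_m$ dominates $(C_g,y^{g_m})$ with margin $\eta$;*

*(E2) $y^0\wedge y^1\notin C_g$.*

*In a **convex encoding**, $C_g$ is instead generated by the convex hull of these points.*

**Lemma 15.** *An $M$-encoding implies both bounds in Theorem 9. A convex $M$-encoding implies bound (a) on convex tasks.*

*Proof.* For (a), let $d=\lfloor\log_2M\rfloor$. Take an $M\times d$ binary matrix whose rows include every pattern. Its columns define $d$ tasks, to which Lemma 13 applies.

For (b), let $d=NM$. Draw a uniform matrix $G\in\{0,1\}^{M\times d}$ and an independent uniform index $m^*$. Let $\sigma$ be row $m^*$. The task named $j$ is defined by column $j$, and its demonstration is $y^{\sigma_j}$. Names are drawn uniformly. The cost $c_{m^*}$ realizes this distribution.

To answer a call on task $j$, the planner sorts the $2M$ points $q_m^b$ by the queried cost, using a fixed rule for ties. It scans them in order, reads $G_{mj}$, and returns the first point with $G_{mj}=b$.

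Obtain $G'$ by resampling row $m^*$. Then $G'$, $\sigma$ and $m^*$ are independent. Consider a second run with the same demonstrations, test name and random coins, but with the planner reading $G'$. This run is independent of $m^*$.

Each entry read for the first time ends the current scan with probability $1/2$. There are at most $Q$ scans, so at most $2Q$ distinct entries are read in expectation. Row $m^*$ is therefore read with probability at most $2Q/M$. If it is not read, the two runs coincide.

Call an output for test name $j$ *correct* if it is below $y^{\sigma_j}$ and not below $y^{1-\sigma_j}$. By (E2), every success in the first run is correct. In the second run, the output is independent of $\sigma_j$ unless $j$ appeared in training. It is thus correct with probability at most $\frac12+\frac N{2d}$. The first run consequently succeeds with probability at most $\frac12+\frac1{2M}+\frac{2Q}M$. Averaging yields a fixed hard instance. □

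*Proof of Theorem 9.* By Lemma 4, some $c\in\mathcal C$ has a nonempty sublevel set $B=B_t$ with no greatest element. The set $D=\log B$ is closed and bounded above. For each $s\in\mathbb F$, the maximum of $s\cdot x$ over $D$ is attained, because its superlevel sets in $D$ are compact.

This maximum is a finite convex function of $s$, so it is differentiable almost everywhere. Every maximizer is a subgradient, so the maximizer is unique at points of differentiability. Suppose it were the same point $a$ at all of them. Then $s\cdot(a-x)\ge0$ for all $x\in D$ and a dense set of $s\in\mathbb F$. This would make $a$ the greatest element of $D$.

Hence there are $s^0,s^1\in\mathbb F$ with distinct unique maximizers $a^0,a^1$. Both are maximal in $D$, so they are incomparable. After a change of units we may assume $a^0,a^1\succeq0$. Choose $\eta>0$ so that each of these points exceeds the other by more than $3\eta$ in some coordinate.

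Since $K\ge3$, there is $v\ne0$ orthogonal to $s^0$ and $s^1$. Choose distinct numbers $\tau_1,\dots,\tau_M$ with $\|\tau_mv\|_\infty\le\eta$, and set
$$c_m(f)=c(e^{-\tau_mv}\odot f),\qquad q_m^b=e^{a^b+\tau_mv},\qquad y^b=e^{a^b+2\eta\mathbf1}.$$
Let $R$ be the largest coordinate of $y^0\vee y^1$. By the choice of $\eta$, no $q_m^b$ is below $y^{1-b}$. This proves (E2).

For (E1), suppose $f\in C_g$ and $c_m(f)\le t$. Then $f\succeq q_n^b$ for some $n$, where $b=g_n$. The point $x=\log f-\tau_mv$ belongs to $D$ and satisfies
$$x\succeq a^b+(\tau_n-\tau_m)v.\tag{2}$$
Thus $s^b\cdot x\ge s^b\cdot a^b$, and uniqueness gives $x=a^b$. Since $s^b$ is strictly positive, (2) must be an equality. It follows that $n=m$ and $f=q_m^{g_m}$.

This point does have cost at most $t$, so it is the unique minimizer. Finally, $e^\eta q_m^b\preceq y^b$. Apply Lemma 15. □

*Proof of Theorem 5.* If statement 3 holds, Theorem 7 gives failure rate at most $\epsilon$ with $N=\lceil KL/\epsilon\rceil$ and at most $NKL+1$ planner calls. This proves statements 1 and 2. If statement 3 fails, let $M\to\infty$ in Theorem 9. Part (a) refutes statement 1, and part (b) refutes statement 2. □

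*Proof of Theorem 10.* A Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ points. Greedy packing therefore gives $M\ge e^{n/8}$ vectors $m\in\{0,1\}^n$ at pairwise distance greater than $n/4$. Define, in block notation,
$$q_m^b=(1+3b,\ 4-3b,\ \mathbf1+m,\ 2\cdot\mathbf1-m),\qquad w_m=(1,\ 1,\ 2\cdot\mathbf1-m,\ \mathbf1+m),$$
and $y^b=2\,(1+3b,\,4-3b,\,2,\dots,2)$. Then
$$w_m\cdot q_{m'}^b=4n+5+\|m-m'\|_1.$$
Under $w_m$, each generator with $m'\ne m$ costs more than $q_m^{g_m}$ by a factor of at least $1+1/36>1.01^2$. So $q_m^{g_m}$ is the unique minimizer for all weights within a factor $1.01$ of $w_m$. This gives (E1) with margin $\log2$.

The first two coordinates of $y^0\wedge y^1$ equal $2$, while every generator has a $4$ in one of them. This gives (E2), and Lemma 15 applies. □

**Remark 16.** Suppose domination were judged only on minimizers among the generators. Then the bounds of Theorem 9 would hold for bottleneck costs too.

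Indeed, let $z$ be the greatest element of a sublevel set $B_t$. Obtain $a^0$ and $a^1$ from $\log z$ by subtracting $1$ from the third and the second coordinate, respectively. Use the construction in the proof of Theorem 9 with $v=(1,-1,-1,0,\dots,0)$. For every $\tau\ne0$ we have $a^b+\tau v\not\preceq\log z$. So $q_m^{g_m}$ is the only generator with $c_m\le t$, and the rest of the proof is unchanged.

### A.4. Learning Weights

*Proof of Theorem 11.* Let $V_i(w)=\min_{f\in C_i}\max_kw_kf_k$. This function is continuous, nondecreasing and homogeneous of degree one. The aspiration on $C_i$ is $V_i(w)/w$. Hence $w$ dominates demonstration $i$ exactly when it satisfies the constraints
$$w_k\,y_{ik}\ge V_i(w),\qquad k=1,\dots,K.\tag{3}$$
Each constraint is invariant under scaling $w$. It also has the following property.

**(P)** *If $w$ satisfies a constraint on feature $k$, then so does every $w'\preceq w$ with $w'_k=w_k$.*

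The solutions $w\succeq\mathbf1$ of a family $\mathcal G$ of constraints therefore form a closed set that is stable under $\wedge$. If this set is nonempty, minimizing $\sum_kw_k$ gives its least element $\hat w(\mathcal G)$. By scaling, some coordinate of $\hat w(\mathcal G)$ equals $1$.

*Exchange.* Let $\alpha\ne\beta$ in $\mathcal G$ constrain the same feature $k$. Suppose that $w=\hat w(\mathcal G\setminus\{\beta\})$ and $w'=\hat w(\mathcal G\setminus\{\alpha\})$ both exist. By symmetry, assume $\lambda=w_k/w'_k\ge1$, and put $w''=w\wedge\lambda w'$.

Then $w''\succeq\mathbf1$, and it satisfies every constraint other than $\alpha$ and $\beta$. Since $w''_k=w_k=\lambda w'_k$, it also satisfies these two, by (P). Thus $\mathcal G$ is feasible, and $w\preceq\hat w(\mathcal G)\preceq w''\preceq w$. In particular $\hat w(\mathcal G)=w$.

This has two consequences. First, a minimal infeasible family has at most one constraint per feature. Each discarded set is minimally infeasible, so it has at most $K$ demonstrations.

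Second, a minimal subfamily with a given least solution $\hat w$ has at most one constraint per feature. It has none on a feature with $\hat w_k=1$. Indeed, dropping such a constraint gives a least solution below $\hat w$ with the same $k$th coordinate, and by (P) this solution still satisfies it. Hence at most $K-1$ retained demonstrations determine the output.

*Generalization.* Delete a demonstration that is neither discarded nor one of these $K-1$. Each discarded set is still selected in turn, and the least solution is unchanged. The output dominates the deleted demonstration. Every cost in $\mathcal B_\infty$ fails on a member of each discarded set. The leave-one-out count in the proof of Theorem 7 now gives the stated bound.

*Computation.* The set to discard is found by scanning indices from largest to smallest, dropping each one whose removal preserves infeasibility. For a tabular MDP, the feature vectors are $\Phi_i\mu$, where the occupancy measure $\mu\succeq0$ satisfies flow equations $E_i\mu=b_i$.

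Put $r=1/w$. Domination means that $r/\gamma_i\in C_i$ and $r/\gamma_i\preceq y_i$ for some $\gamma_i>0$. Consider the linear program that maximizes $\sum_kr_k$ subject to
$$0\preceq r\preceq\mathbf1,\qquad\Phi_i\mu_i\preceq r\preceq\gamma_iy_i,\qquad E_i\mu_i=\gamma_ib_i,\qquad\mu_i\succeq0,\ \gamma_i\ge0\quad\text{for all }i.$$
On a nonempty sample, a solution with $r\ne0$ has every $\gamma_i>0$, and hence $r\in\mathbb F$. The optimal $r$ is therefore $1/\hat w$ if the sample is feasible, and $0$ otherwise.

*Lower bound.* Form $\lfloor K/2\rfloor$ disjoint pairs of features. Let $C_j$ have two generators, equal to $(2,1)$ and $(1,2)$ on pair $j$, and to $1$ elsewhere. Let $y_j^b$ agree with generator $b$ on pair $j$ and equal $2$ elsewhere. Then $y_j^0\wedge y_j^1\notin C_j$.

Given $\sigma$, let $r_\sigma$ agree with generator $\sigma_j$ of $C_j$ on each pair $j$, and equal $1$ on any unpaired feature. We have $r_\sigma\in C_j$ and $r_\sigma\preceq y_j^{\sigma_j}$. So the weights $1/r_\sigma$ dominate all these demonstrations, and Lemma 13 applies. □

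### A.5. Convex Tasks

The positive directions of Theorem 12 follow from Theorems 7 and 11. For the negative directions, Lemma 15 shows that it suffices to construct convex $M$-encodings for all $M$, with $\eta$ and $R$ independent of $M$.

*Proof of Theorem 12(a).* Let $c\in\mathcal C\setminus\mathcal B$. The proof of Theorem 9 gives a sublevel set $B=B_t$ with incomparable maximal points $p^0$ and $p^1$. Put
$$I^b=\{k:p^b_k>p^{1-b}_k\},\qquad q^b=\mathbf1+\mathbf1_{I^b},\qquad y^b=1.2\,q^b.$$
Both sets $I^b$ are nonempty. We can therefore choose a strictly positive unit vector $\nu$ orthogonal to $q^1-q^0$. Since $K\ge3$, there is a unit vector $v$ orthogonal to both. Define
$$\nu_m=\nu+\theta mv,\qquad d_m=-\theta mv+\tfrac12\theta^2m^2\nu,\qquad q_m^b=q^b+d_m.$$
Take $\theta>0$ small enough that every $\nu_m$ is strictly positive and $\|d_m\|_\infty\le0.01$. We have
$$\nu_m\cdot(q_n^{b'}-q_m^b)=\tfrac12\theta^2(n-m)^2.\tag{4}$$
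Every $f\in C_g$ is at least $1.49$ on all of $I^0$ or on all of $I^1$. Since $y^0\wedge y^1=1.2\cdot\mathbf1$, condition (E2) holds.

Fix $m$. Let $l_k\le h_k$ be the two values $q^0_{m,k}$ and $q^1_{m,k}$. Define the left-continuous step function
$$\Psi_k(x)=\begin{cases}p^0_k\wedge p^1_k,&x\le l_k,\\ p^0_k\vee p^1_k,&l_k<x\le h_k,\\ \infty,&x>h_k.\end{cases}$$
Choose increasing piecewise linear homeomorphisms $\psi_k^{(r)}$ of $(0,\infty)$ that converge pointwise to $\Psi_k$ and satisfy $\psi^{(r)}(q_m^b)=p^b$ for both $b$. The minimizers of $c\circ\psi^{(r)}$ on $C_g$ lie in
$$S_r=\{f\in C_g:\psi^{(r)}(f)\in B\},$$
because $q_m^{g_m}\in S_r$. We show that $S_r$ shrinks to this point.

Since $B$ is bounded, the sets $S_r$ are eventually contained in one compact set. Suppose $f^{(r)}\in S_r$ converges to $f$ along a subsequence. Monotonicity and left-continuity give $\liminf\psi^{(r)}(f^{(r)})\succeq\Psi(f)$. As $B$ is bounded, closed and closed downward, $\Psi(f)\in B$.

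For some $b$, the point $f$ is at least $1.49$ on $I^b$. Then $\Psi(f)\succeq p^b$, and maximality forces $\Psi(f)=p^b$. Hence $f\preceq q_m^b$. By (4), $q_m^{g_m}$ is the only point of $C_g$ whose inner product with $\nu_m$ is at most $\nu_m\cdot q_m^b$. So $f=q_m^{g_m}$.

There are finitely many $g$. For large $r$, all minimizers of $c_m=c\circ\psi^{(r)}$ on each $C_g$ are therefore below $1.02\,q^{g_m}$. This gives (E1) with $\eta=\log1.1$ and $R=3$. □

*Proof of Theorem 12(b).* Suppose the norm is not a weighted maximum on $\mathbb F$. Then the convex set $B=\{f\in\mathbb F:\|f\|\le1\}$ has no greatest element. For $s\in\mathbb F$, let $a(s)$ maximize $s\cdot x$ over $\log B$. This map is familiar from the entropy of convex corners (Csiszár et al., 1990).

The maximizer is unique, by strict concavity of the logarithm. The proof of Theorem 9 shows that $a$ is not constant. First-order optimality gives
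$$\sum_ks_k\,p_k\,e^{-a_k(s)}\le\sum_ks_k\qquad\text{for all }p\in B.\tag{5}$$

*A point with nonzero derivative.* Let $\Delta=a(s')-a(s)$ and $\chi(x)=e^x-1-x\geq0$. Apply (5) at $s$ with $p=e^{a(s')}$, apply it at $s'$ with $p=e^{a(s)}$, and add:
$$\sum_k\big(s_k\chi(\Delta_k)+s'_k\chi(-\Delta_k)\big)\le(s'-s)\cdot\Delta.$$
Since $\chi(x)+\chi(-x)\ge x^2$, we obtain
$$\|\Delta\|_2\le\frac{\|s'-s\|_2}{\min_k(s_k\wedge s'_k)}.$$
Thus $a$ is locally Lipschitz and nonconstant. By Rademacher's theorem, it has a nonzero derivative $J$ at some $s$.

The map $a$ is invariant under scaling. So we may assume $\mathbf1\cdot s=1$, and we have $Js=0$. Choose $h$ with $\mathbf1\cdot h=0$ and $\delta=Jh\ne0$. The function $s'\mapsto s\cdot a(s')$ is maximized at $s$, which gives $s\cdot\delta=0$. In particular,
$$\rho=\tfrac13\sum_ks_k\max\{-\delta_k,0\}>0.$$

*Construction.* Since $K\ge3$, there is $v\ne0$ orthogonal to $\mathbf1$ and $\delta$. It is not parallel to $s$. Hence we can choose $\zeta$ with $s\cdot\zeta=0$, $\kappa=v\cdot\zeta>0$ and $M\|\zeta\|_\infty\le\rho/2$. Fix $\Lambda$ with
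$$\Lambda\kappa/2>M|h\cdot\zeta|+2|h\cdot\delta|.\tag{6}$$
For small $\tau>0$, define
$$s_m^b=s+\tau(\Lambda mv+bh),\qquad\Delta_m=a(s_m^1)-a(s_m^0)=\tau\delta+o(\tau),$$
$$x_m^b=-\tau m\zeta+\tfrac12\tau^2\Lambda\kappa m^2\mathbf1+b\Delta_m,\qquad q_m^b=e^{x_m^b},\qquad w_m=e^{a(s_m^b)-x_m^b}.$$
Each $s_m^b$ is a positive probability vector, and $w_m$ does not depend on $b$. Let $c_m(f)=\|w_m\odot f\|$.

*Unique minimizers.* Direct expansion gives
$$s_m^b\cdot(x_n^0-x_m^0)=\tau^2\Big(\tfrac12\Lambda\kappa(n-m)^2-b(n-m)\,h\cdot\zeta\Big).\tag{7}$$
Optimality gives $s_n^0\cdot\Delta_n\le0\le s_n^1\cdot\Delta_n$, and these two numbers differ by $\tau^2h\cdot\delta+o(\tau^2)$. Also, $(s_m^b-s_n^b)\cdot\Delta_n=o(\tau^2)$, because $v\cdot\delta=0$. Therefore, for all $m$, $n$ and $b$,
$$|s_m^b\cdot\Delta_n|\le\tau^2|h\cdot\delta|+o(\tau^2).\tag{8}$$
Combining (6), (7) and (8), we have for small $\tau$
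$$s_m^b\cdot(x_n^{b'}-x_m^b)>0\qquad\text{for all }n\ne m\text{ and all }b,b'.$$

Fix $g$ and $m$, put $b=g_m$, and let $\ell(f)=\sum_ks^b_{m,k}f_k/q^b_{m,k}$. Then $\ell(q_m^b)=1$. The inequality $e^x\ge1+x$ gives $\ell(q_n^{b'})>1$ for $n\ne m$. So $q_m^b$ is the only point of $C_g$ with $\ell\le1$.

By (5), $c_m(f)\le1$ implies $\ell(f)\le1$. Moreover $c_m(q_m^b)\le1$. Thus $q_m^{g_m}$ is the unique minimizer of $c_m$ on $C_g$.

*Demonstrations.* For small $\tau$ we have $\|x_m^b-\tau b\delta\|_\infty\le\tau\rho$. Setting $y^b=e^{\tau(b\delta+\rho\mathbf1)}$ gives (E1) with margin zero.

By concavity and monotonicity of the logarithm, every $f\in C_g$ satisfies $s\cdot\log f\ge-\tau\rho$. On the other hand, $s\cdot\log(y^0\wedge y^1)=-2\tau\rho$. This proves (E2). Finally, for small $\tau$, doubling all feature vectors places $y^0$ and $y^1$ in $[1,3]^K$. □
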